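# NONLINEAR CONTROL VARIABLES AND THE POINTWISE MINIMAX RISK FOR LONGITUDINAL/CLUSTERED DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider estimating a regression function at a point from clustered data, over the class that bounds only the Taylor remainder at that point. When the covariates have a continuous joint density, within-cluster dependence is known to leave the asymptotic linear minimax risk unchanged. This paper asks whether that remains true for nonlinear estimators. The errors are taken to be independent of the covariates, with a known positive continuous density of finite variance and finite Fisher information. We show that the minimax risk among all estimators, conditional on the design, is asymptotic to a Gaussian white noise risk whose noise level is given by a least Fisher information over mixtures. Tied covariates are allowed. Suppose further that there are no ties, that the marginal design densities are positive at the point, and that the errors have an exponential moment or a zero-free characteristic function. Then dependence is irrelevant if and only if the error vector consists of a normal block and independent coordinates. Every other dependence strictly lowers the risk. The improvement is unbounded even among uncorrelated errors with standard normal marginals.

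*Key words and phrases:* Characterization of the normal law, control variables, estimating functions, incidental parameters, least Fisher information, minimax risk, nonparametric curve estimation.

## 1. Introduction

Whether within-cluster dependence can improve a nonparametric curve estimate has been debated since Lin and Carroll (2000) found that a natural kernel method does best by ignoring it. Wang (2003) reduced the variance by using residuals at covariate values far from the point of interest, and Lin and Carroll (2006) extended that idea to general likelihoods. These methods need the regression function to be estimable at the remote values. Chen and Jin (2005) used local observations only. More recently, Young and Bühlmann (2025) studied correlation-based weights for random forests.

Chen, Fan and Jin (2008) compared linear procedures by their maximum risk, given the design, over

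$$
\mathcal C_2=\{m:\ |m(x)-m(x_0)-m'(x_0)(x-x_0)|\le C(x-x_0)^2/2\ \text{ for all }x\}.
$$

Away from $x_0$ this class imposes an envelope but no smoothness. They found that remote observations help only through ties, since two responses at the same covariate value differ by a control variable of mean zero. When the covariates have a joint density, the linear minimax risk is asymptotically that of independent errors with the same variances.

We ask whether untied remote observations are useless, or useless only to linear estimators. For a known regular error density, we determine the asymptotic minimax risk among all estimators, in terms of the constant of the classical Gaussian problem (Proposition 2). For designs without ties, under a mild extra condition, remote observations carry no information exactly when their errors are a linear function of the local error plus independent noise (Proposition 3). The irrelevance of dependence thus characterizes the normal law (Corollary 2). Under fourth moment conditions, the gain under a wide envelope is governed by a Dirichlet eigenvalue (Proposition 4).

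For independent Gaussian data, Donoho and Liu (1991) and Fan (1993) showed that nonlinear estimators gain at most a factor 1.25; see Young (2026) for recent work on such constants. For independent non-Gaussian data, Fisher information replaces inverse variance (Grama and Nussbaum (2002)). Young, Shah and Samworth (2026) achieve that gain without knowing the error law, and show that it vanishes only for normal errors. The gain studied here comes on top of this marginal one and can occur when every marginal is normal. We know of no earlier determination of the unrestricted minimax risk over $\mathcal C_2$ for clustered data.

Our approach treats the remote values of $m$ as bounded incidental parameters. Information bounds for such parameters were studied through mixture models by Bickel and Klaassen (1986), Pfanzagl (1993) and Strasser (1996), and the associated estimating functions by Amari and Kawanabe (1997). The pairing of a least informative law with a minimax estimating function is due to Huber (1964).

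Section 2 gives the model and the estimator, and Section 3 the minimax risk. Section 4 determines when dependence helps. Examples are in Section 5, closing remarks in Section 6, and proofs in the Appendix.

## 2. The Regression Model and Nonlinear Control Variables

Let

$$
Y_{ij}=m(X_{ij})+\epsilon_{ij},\qquad j=1,\dots,J,\quad i=1,\dots,n, \tag{2.1}
$$

with $J$ fixed. Write $\mathbf y_i,\mathbf x_i,\boldsymbol\epsilon_i$ for the vectors of cluster $i$. The pairs $(\mathbf x_i,\boldsymbol\epsilon_i)$ are independent copies of $(\mathbf x,\boldsymbol\epsilon)$. We take $x_0=0$, an interior point of a compact interval $\mathcal X\subset[-1,1]$ containing the covariates. Two conditions are assumed throughout.

**(C1)** For each partition $\mathcal P$ of $\{1,\dots,J\}$, on the event that the ties of $\mathbf x$ form $\mathcal P$, the distinct covariate values have a continuous subdensity $f_{\mathcal P}$ on $\mathcal X^{|\mathcal P|}$. Some coordinate $j_0$ has positive marginal density at 0.

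**(C2)** The vector $\boldsymbol\epsilon$ is independent of $\mathbf x$, with mean zero and finite covariance matrix $\Sigma$. Its density $p$ is known, positive and continuous, and $\sqrt p$ has a square integrable weak gradient.

Thus the Fisher information matrix $\mathbf F=\int\nabla p\nabla p^T/p$ is finite.

To see the idea, let $J=2$, with $X_1$ near 0 and $X_2$ far from it. Put $\mu(u)=E(\epsilon_2\mid\epsilon_1=u)$, and take a bounded $\chi$ with $E\chi(\epsilon_1)=0$. Then

$$
\chi(\epsilon_1)\{Y_2-\mu(\epsilon_1)\} \tag{2.2}
$$

has mean $m(X_2)E\chi(\epsilon_1)=0$, whatever $m(X_2)$ may be. It is a control variable that needs no tie. If $\epsilon_1$ is replaced by a slightly shifted residual, the change in its mean involves $\mathrm{Cov}\{\chi(\epsilon_1),\mu'(\epsilon_1)\}$, which can be nonzero when $\mu$ is nonlinear. We now look for the best estimating function that is unbiased in this sense.

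A *configuration* $c$ is a partition $\mathcal P$ with a distinguished block $A$, called local. The other blocks $B_1,\dots,B_d$ are remote. Let $a=\mathbf 1_A$, and let $\mathcal V$ be the span of the indicator vectors $\mathbf 1_{B_k}$. For $z\in\mathbb R^d$, define the box

$$
H_c(z)=\Big\{\sum_{k=1}^d\eta_k\mathbf 1_{B_k}:\ |\eta_k|\le Cz_k^2/2\Big\}.
$$

Interiors of boxes are relative to $\mathcal V$. Let $f_c(z)$ be the value of $f_{\mathcal P}$ when $A$ is at 0 and each $B_k$ is at $z_k$. Put $\dot p=a^T\nabla p$ and $s=-\dot p/p$. Define

$$
Q(G,\nu)=\int\frac{(\dot p*G+p*\nu)^2}{p*G},\qquad I_c(H)=\inf_{G,\nu}Q(G,\nu), \tag{2.3}
$$

where $G$ ranges over probability measures and $\nu$ over finite signed measures on the box $H$. The total information is

$$
\mathcal I=\sum_c\int_{\mathcal X^d} f_c(z)\,I_c\{H_c(z)\}\,dz. \tag{2.4}
$$

When $d=0$, the box is $\{0\}$ and the integral is a single term.

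Call $\psi:\mathbb R^J\to\mathbb R$ *unbiased on $H$* if $E\psi(\boldsymbol\epsilon+\eta)=0$ for all $\eta\in H$ and $E\psi^2(\boldsymbol\epsilon+\eta)$ is bounded on $H$. Its slope and variance are

$$
\alpha_\psi(\eta)=E\{\psi(\boldsymbol\epsilon+\eta)s(\boldsymbol\epsilon)\},\qquad v_\psi(\eta)=E\psi^2(\boldsymbol\epsilon+\eta).
$$

The estimator has positive tuning constants $\iota,\gamma,L,\delta$, with $\iota<\mathcal I$ and $1/\gamma$ an integer. Put $h=n^{-1/5}$, $N=nh=h^{-4}$ and $K=\lceil(2L/C)^{1/2}/\delta\rceil$. It also uses a rule $\hat\theta:\mathbb R^K\to[-L,L]$ for estimating $\theta$ from independent observations

$$
Z_k\sim \mathrm N\{\theta_k,(2\iota\delta)^{-1}\},\qquad |\theta|\le L,\quad |\theta_k-\theta|\le C(k\delta)^2/2+L\delta,\quad 1\le k\le K. \tag{2.5}
$$

The construction has three stages.

(a) From the first $\lfloor\gamma n\rfloor$ clusters, fit a least squares line $\tilde\ell$ to the points $(X_{ij_0},Y_{ij_0})$ with $|X_{ij_0}|\le h$. For each remaining cluster, put $\mathbf e_i=\mathbf y_i-\tilde\ell(\mathbf x_i)$.

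(b) Let $T_i$ be the covariate value of cluster $i$ nearest to 0. It determines a configuration $c$, a vector $a_i$ and remote values $z$. The *cell* of the cluster is $l\in\{1,\dots,1/\gamma\}^d$, where $(l_k-1)\gamma<|z_k|\le l_k\gamma$. For each $(c,l)$, take the function $\psi$ supplied by Proposition 1(ii) below for

$$
H=H_c\{(l+1)\gamma\},\qquad H'=H_c\{(l+2)\gamma\},
$$

with addition coordinatewise. Let $\psi_i$ be the function for cluster $i$, truncated at $\pm M_n$. The level $M_n$ and a step size $\tau_n$ are given in (A.4).

(c) Let $\mathcal S_{\pm k}$ consist of the remaining clusters with $(k-1)\delta h<\pm T_i\le k\delta h$. For $k=\pm1,\dots,\pm K$, set

$$
\hat\psi_k=\frac1{\sqrt N}\sum_{\mathcal S_k}\psi_i(\mathbf e_i),\quad
\hat\alpha_k=\frac1{N\tau_n}\sum_{\mathcal S_k}\psi_i(\mathbf e_i+\tau_na_i),\quad
\hat v_k=\frac1N\sum_{\mathcal S_k}\psi_i^2(\mathbf e_i).
$$

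For $k\ge1$, with division by zero giving zero, set

$$
\hat Z_k=\frac12\Big(\frac{\hat\psi_k}{\hat\alpha_k}+\frac{\hat\psi_{-k}}{\hat\alpha_{-k}}\Big),\qquad
\hat\sigma_k^2=\frac14\Big(\frac{\hat v_k}{\hat\alpha_k^2}+\frac{\hat v_{-k}}{\hat\alpha_{-k}^2}\Big).
$$

The estimator is

$$
\hat m(0)=\tilde\ell(0)+h^2E_\zeta\,\hat\theta(\hat Z+\zeta), \tag{2.6}
$$

where $E_\zeta$ averages over independent centered normal variables $\zeta_k$ with variances $\{(2\iota\delta)^{-1}-\hat\sigma_k^2\}_+$.

**Remark 1.** A linear function $\psi(y)=w^Ty$ is unbiased on a box with nonempty interior exactly when $w\perp\mathcal V$. These are the local responses and tie contrasts used by Chen, Fan and Jin (2008). Like theirs, the estimator (2.6) needs no consistent estimate of $m$ at remote points.

## 3. Asymptotic Properties and Optimality

The first result connects the information (2.3) with estimating functions.

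**Proposition 1.** *Assume (C2) and fix a configuration $c$.*

(i) *If $\psi$ is unbiased on a box $H$, then $Q(G,\nu)\ge\int(2\alpha_\psi-v_\psi)\,dG$ for all $G$ and $\nu$ on $H$.*

(ii) *Let $H$ lie in the interior of a box $H'$, and let $\gamma>0$. There is a function $\psi$, unbiased on $H$, such that $\{\psi^2(\boldsymbol\epsilon+\eta):\eta\in H\}$ is uniformly integrable and*

$$
2\alpha_\psi(\eta)-v_\psi(\eta)\ge I_c(H')-\gamma\qquad\text{for all }\eta\in H. \tag{3.1}
$$

Let $\mathcal F_n^X$ be the $\sigma$-algebra of the covariates. The minimax risk is

$$
R(n,\mathcal C_2)=\inf_{\hat T}\sup_{m\in\mathcal C_2}E[\{\hat T-m(0)\}^2\mid\mathcal F_n^X],
$$

where $\hat T$ is any estimator. Write $R_{\mathcal L}(n,\mathcal C_2)$ when $\hat T$ is required to be linear in the responses. In our notation, Proposition 2 of Chen, Fan and Jin (2008) gives

$$
R_{\mathcal L}(n,\mathcal C_2)=\kappa_{\mathcal L}C^{2/5}(n\mathcal I_{\mathcal L})^{-4/5}\{1+o_P(1)\}, \tag{3.2}
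$$

where $\kappa_{\mathcal L}=\frac34 15^{-1/5}$, $\mathcal I_{\mathcal L}=\sum_c\xi_c\int f_c$, and

$$
\xi_c=\max_{w\perp\mathcal V}(2w^Ta-w^T\Sigma w)=\min_{\lambda\in\mathcal V}(a+\lambda)^T\Sigma^{-1}(a+\lambda)>0.
$$

Consider next the white noise model

$$
dZ(t)=g(t)\,dt+\iota^{-1/2}d\mathbb B(t),\qquad |g(t)-\theta|\le Ct^2/2,\quad|\theta|\le L, \tag{3.3}
$$

where $\mathbb B$ is Brownian motion on $\mathbb R$. Let $\rho(L,\iota)$ be its minimax squared error risk for $\theta$. Define $\kappa$ as the limit of this risk as $L\to\infty$ when $C=\iota=1$. Rescaling $t$ and $g$ gives

$$
\rho(L,\iota)\uparrow\kappa C^{2/5}\iota^{-4/5}\qquad(L\to\infty). \tag{3.4}
$$

The constant $\kappa$ does not depend on $J$, $p$ or the design, and $0.8\kappa_{\mathcal L}\le\kappa\le\kappa_{\mathcal L}$. The upper bound comes from the Epanechnikov kernel. For the lower bound, the family $g(t)=b(15^{2/5}-t^2)_+/2$, $|b|\le1$, is a bounded normal mean problem with linear minimax risk $\kappa_{\mathcal L}$. In such a problem the linear minimax risk is at most 1.25 times the minimax risk (Donoho, Liu and MacGibbon (1990)).

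**Proposition 2.** *Under (C1) and (C2), the following hold for almost every design sequence.*

(i) *The minimax risk among all estimators is*

$$
R(n,\mathcal C_2)=\kappa\,C^{2/5}(n\mathcal I)^{-4/5}\{1+o(1)\}. \tag{3.5}
$$

(ii) *For each $\varepsilon>0$, the tuning constants and the rule $\hat\theta$ can be chosen so that the maximum risk of (2.6) is eventually at most $(1+\varepsilon)\kappa C^{2/5}(n\mathcal I)^{-4/5}$. If $\hat\theta$ is required to be a truncated Epanechnikov average, the same holds with $\kappa_{\mathcal L}$ in place of $\kappa$.*

The next result compares $\mathcal I$ with its linear counterpart.

**Corollary 1.** *Assume (C1) and (C2). For every box $H$ with nonempty interior,*

$$
\xi_c\le I_c(H)\le\min_{\lambda\in\mathcal V}(a+\lambda)^T\mathbf F(a+\lambda).
$$

*Hence $\mathcal I\ge\mathcal I_{\mathcal L}$. For normal errors $\mathcal I=\mathcal I_{\mathcal L}$, and $R_{\mathcal L}/R$ converges in probability to $\kappa_{\mathcal L}/\kappa\le1.25$.*

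**Remark 2.** For normal errors, tie contrasts therefore exhaust the information in remote observations. In general, $G$ in (2.3) describes how a least favorable $m$ scatters the remote means within the envelope. The measure $\nu$ describes how that scatter is altered to imitate a change in $m(0)$.

## 4. Designs with a Joint Density

In this section $J\ge2$ and ties have probability zero. A configuration is then an index $j$, and boxes are subsets of $\mathbb R^d$ with $d=J-1$. Write $U=\epsilon_j$, let $W$ be the vector of the other errors, and let $i_j$ be the Fisher information for location of $U$. Define

$$
\Delta_j(H)=I_j(H)-i_j,\qquad \mathcal I_0=\sum_{j=1}^Jf_j^*(0)\,i_j,
$$

where $f_j^*$ is the marginal density of the $j$th covariate. Then

$$
\mathcal I=\mathcal I_0+\sum_j\int f_j(z)\Delta_j\{H_j(z)\}\,dz. \tag{4.1}
$$

The converse below uses one more condition.

**(C3)** Either the characteristic function of $\boldsymbol\epsilon$ has no zeros, or $Ee^{t|\boldsymbol\epsilon|}<\infty$ for some $t>0$.

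**Proposition 3.** *Assume (C2), and let $H$ be a box with nonempty interior.*

(i) *$\Delta_j(H)\ge0$, with equality if $W-\lambda U$ is independent of $U$ for some $\lambda\in\mathbb R^d$.*

(ii) *Under (C3), equality holds only in that case.*

By (i), $\mathcal I_0$ is the information for independent errors with the same marginals. So dependence never increases the asymptotic minimax risk, and it is irrelevant exactly when $\mathcal I=\mathcal I_0$.

**Corollary 2.** *Assume (C1)–(C3), that there are no ties, and that $f_j^*(0)>0$ for all $j$. Then $\mathcal I=\mathcal I_0$ if and only if there is a set $\mathcal N\subset\{1,\dots,J\}$, possibly empty, such that $(\epsilon_j)_{j\in\mathcal N}$ is jointly normal and each $\epsilon_j$ with $j\notin\mathcal N$ is independent of all the other errors. In particular, exchangeable errors that are neither independent nor jointly normal give $\mathcal I>\mathcal I_0$.*

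We next measure the gain. Under (C2), $\mu(u)=E(W\mid U=u)$ has a locally absolutely continuous version.

**Proposition 4.** *Assume (C2).*

(i) *If $J=2$ and $\mathrm{Var}(W\mid U)\le\bar\sigma^2$, then for every $b>0$,*

$$
\Delta_j([-b,b])\ge\frac{\mathrm{Var}\{\mu'(U)\}}{b^2+\bar\sigma^2}. \tag{4.2}
$$

(ii) *Let $J\ge2$, and suppose that $\boldsymbol\epsilon$ and $\nabla\log p(\boldsymbol\epsilon)$ have finite fourth moments. Put $\Gamma=\mathrm{Cov}\{\mu'(U)\}$. For every box $H$ with nonempty interior,*

$$
\lim_{t\to\infty}t^2\Delta_j(tH)=\Lambda(H):=\inf\Big\{4\int\nabla g^T\Gamma\nabla g:\ g\in C_c^\infty(\operatorname{int}H),\ \int g^2=1\Big\}. \tag{4.3}
$$

*For $J=2$ this says that $b^2\Delta_j([-b,b])\to\pi^2\mathrm{Var}\{\mu'(U)\}$ as $b\to\infty$.*

**Remark 3.** Let $J=2$ and assume the moment conditions in (ii). As $C\to\infty$, a remote observation at $z\ne0$ adds information

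$$
\frac{4\pi^2\,\mathrm{Var}\{\mu'(U)\}}{C^2z^4}+o(C^{-2}).
$$

The gain is driven by the variability of the slope $\mu'$, and not by its mean. Unlike (3.2), the risk (3.5) can depend on where the other observations of a cluster lie, and need not be proportional to $C^{2/5}$. The eigenvalue problem in (4.3) is of the kind that arises for a bounded normal mean in Levit (1980) and Bickel (1981).

## 5. Examples

The designs in this section are as in Corollary 2.

**Random intercepts.** Let $\epsilon_j=\beta+e_j$, where the $e_j$ are independent standard normal variables and $\beta$ is an independent centered variable with an exponential moment. Then (C2) and (C3) hold. By Corollary 2, dependence lowers the minimax risk unless $\beta$ is normal or zero. If $J=2$ and $\beta=\pm b$ with equal probabilities, then $\mu(u)=b\tanh(bu)$ and (4.2) applies with $\bar\sigma^2=1+b^2$.

**Multivariate $t$ errors.** With more than two degrees of freedom, these satisfy (C2). They satisfy (C3) because a scale mixture of centered normal laws has a positive characteristic function. Their coordinates are neither normal nor independent, so $\mathcal I>\mathcal I_0$, even when $\Sigma$ is diagonal. Here $\mu$ is linear, and the gain comes from the shared scale.

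**An unbounded gain.** Let $J=2$, let $\mathbf x$ be uniform on $[-1,1]^2$, and for $k\ge1$ let

$$
p(u,w)=\frac1{2\pi}e^{-(u^2+w^2)/2}\Big\{1+\frac13(\cos ku-e^{-k^2/2})\sin w\Big\}.
$$

Both errors are standard normal and they are uncorrelated, so $\mathcal I_{\mathcal L}=\mathcal I_0=1$. For $j=1$, we have $E(W^2\mid U)=1$ and $\mu(u)=(\cos ku-e^{-k^2/2})/(3\sqrt e)$. By (4.1) and (4.2),

$$
\mathcal I\ge1+\frac{k^2(1-e^{-2k^2})}{9e(4+C^2)}.
$$

The limit of $R_{\mathcal L}/R$ is at least $\mathcal I^{4/5}$, which tends to infinity with $k$. The design, the class, the marginal error laws and the covariance matrix all stay fixed.

## 6. Concluding Remarks

Over $\mathcal C_2$, a regression function can imitate linear dependence by moving its remote values. Under the conditions of Proposition 3, it cannot fully imitate any other kind, and nonlinear control variables recover the remaining information.

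The results concern the risk given the design and a known error density. We have not determined how much of the gain survives when $p$ must be estimated. The characterization in Section 4 is proved only without ties, and the universal constant $\kappa$ is not evaluated in closed form.

## Appendix: proofs

Put $\bar I=\max_c a^T\mathbf Fa$. The functional $Q$ is jointly convex, and $Q(G,0)\le\bar I$ by the Cauchy–Schwarz inequality. Since $\int\dot p=0$, replacing $\nu$ by $\nu-\nu(H)G$ lowers $Q$ by $\nu(H)^2$. We may thus require $\nu(H)=0$ in (2.3).

### A.1. Proof of Proposition 1

(i) Integrate $x^2/q\ge-2\psi x-\psi^2q$, with $x=\dot p*G+p*\nu$ and $q=p*G$. Unbiasedness gives $\int\psi\,(p*\nu)=0$.

(ii) If $d=0$, take $\psi=s$. Otherwise let $G_0$ be uniform on $H'$. Let $k$ be uniform on a small centered cube in $\mathcal V$ with $H+\operatorname{supp}k\subset H'$. Its translates satisfy $k_\eta\le K_0G_0$ for $\eta\in H$, with a constant $K_0\ge1$. Put $q_0=p*G_0$ and

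$$
\Psi=\Big\{\varphi\in L^2(q_0):\ \int\varphi\,(p*k_\eta)=0\text{ for all }\eta\in H\Big\}.
$$

For $\varphi\in L^2(q_0)$ we have $\alpha_\varphi^2\le\bar Iv_\varphi$. Hence $e_\varphi=2\alpha_\varphi-v_\varphi$ is $G_0$-integrable and at most $\bar I$.

Fix $t\in(0,1)$. For a probability measure $G$ on $H$, set

$$
G'=(1-t)G*k+tG_0,\qquad q=p*G',\qquad \Phi(G,\varphi)=\int e_\varphi\,dG'.
$$

As $tq_0\le q\le K_0q_0$, the space $\Psi$ is the orthogonal complement in $L^2(q)$ of the bounded functions $p*k_\eta/q$. In that Hilbert space, $\Phi=2\langle\varphi,x\rangle-\|\varphi\|^2$ with $x=-\dot p*G'/q$. So $\sup_\Psi\Phi(G,\cdot)$ is the squared distance from $x$ to the span of those functions. This is an infimum of values $Q(G',\nu)$ with $\nu$ on $H'$, and is at least $I_c(H')$.

The function $\Phi$ is concave in $\varphi$. It is affine and weakly continuous on the compact convex set of measures $G$, because $\eta\mapsto\int e_\varphi\,dk_\eta$ is continuous. Under these conditions $\sup_\varphi\min_G\Phi=\min_G\sup_\varphi\Phi$ (K. Fan (1953)). Hence some $\varphi\in\Psi$ satisfies

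$$
(1-t)\int e_\varphi\,dk_\eta+t\bar I\ge I_c(H')-t\qquad(\eta\in H).
$$

Let $\psi(y)=\int\varphi(y+\zeta)k(d\zeta)$. It is unbiased on $H$, and Jensen's inequality gives $e_\psi(\eta)\ge\int e_\varphi\,dk_\eta$. This proves (3.1) for small $t$.

Finally, let $\zeta\sim k$ be independent of $\boldsymbol\epsilon$. The vectors $\boldsymbol\epsilon+\eta+\zeta$ have densities at most $K_0q_0$, so the variables $\varphi^2(\boldsymbol\epsilon+\eta+\zeta)$ are uniformly integrable. So are their conditional expectations given $\boldsymbol\epsilon$, which dominate $\psi^2(\boldsymbol\epsilon+\eta)$.

### A.2. Proof of Corollary 1

Integration by parts gives $E\{\boldsymbol\epsilon s(\boldsymbol\epsilon)\}=a$. Proposition 1(i) with $\psi(y)=w^Ty$, $w\perp\mathcal V$, then gives $I_c(H)\ge\xi_c$ for every box.

For the upper bound, let $G$ have a smooth density supported in the interior of $H$, and let $\nu$ be its derivative in a direction $\lambda\in\mathcal V$. Then $\dot p*G+p*\nu=\{(a+\lambda)^T\nabla p\}*G$, and the Cauchy–Schwarz inequality applies.

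For normal errors $\mathbf F=\Sigma^{-1}$, so the two bounds agree. The limit of $R_{\mathcal L}/R$ follows from (3.2) and (3.5). Only the bound $I_c\ge\xi_c$ is used in proving (3.5).

### A.3. Proof of Proposition 2

*Step 1: the design.* Let $w_{c,l}$ be the integral of $f_c$ over cell $l$. By (C1), exponential bounds for binomial variables and the Borel–Cantelli lemma, the following hold almost surely.

- For every $\gamma$ and bounded interval $D$, the number of clusters of type $(c,l)$ with $T_i/h\in D$ is $N\{|D|w_{c,l}+o(1)\}$. Removing the pilot clusters multiplies the limit by $1-\gamma$.
- The pilot points number of order $N$ and, divided by $h$, are asymptotically uniform on $[-1,1]$.
- For every $b$, there are $O(nh^2)$ clusters with two distinct covariate values in $[-bh,bh]$.
- No covariate equals 0, and no two clusters share a covariate value.

Fix such a design sequence.

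The function $F(z)=I_c\{H_c(z)\}$ lies in $[0,\bar I]$ and is nonincreasing in each coordinate on $[0,\infty)^d$. For $d\ge1$, the indices $l$ lie on at most $d\gamma^{1-d}$ lines parallel to $(1,\dots,1)$. Telescoping along these lines gives

$$
\gamma^d\sum_l\big[F\{(l-2)_+\gamma\}-F\{(l+2)\gamma\}\big]\le4d\bar I\gamma.
$$

Thus $F$ is Riemann integrable. Since $f_c$ is bounded,

$$
\sum_{c,l}w_{c,l}\,I_c\big[H_c\{(l\pm2)_+\gamma\}\big]\to\mathcal I\qquad(\gamma\to0). \tag{A.1}
$$

*Step 2: the normal problem.* Let $\Theta$ be the parameter set in (2.5), and let $\bar\rho$ be the minimax risk there. Put $t_0=\delta+(2L\delta/C)^{1/2}$ and $t_1=t_0+K\delta$. To each point of $\Theta$ associate

$$
g(t)=\begin{cases}\theta,&|t|\le t_0,\\ \theta_k,&t_0+(k-1)\delta<|t|\le t_0+k\delta,\\ 0,&|t|>t_1.\end{cases} \tag{A.2}
$$

The choices of $t_0$ and $K$ ensure that $|g(t)-\theta|\le Ct^2/2$. Let $\underline\rho$ be the minimax risk in (3.3) over these functions. Then

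$$
\underline\rho\le\rho(L,\iota)\le\bar\rho\le\underline\rho+4L^3(2\iota t_0)^{1/2}. \tag{A.3}
$$

The first inequality is immediate. For the second, average $dZ$ over $(k-1)\delta<|t|\le k\delta$.

For the third, sufficiency reduces the submodel (A.2) to (2.5) and one further independent observation $\mathrm N\{\theta,(2\iota t_0)^{-1}\}$. Replacing that observation by centered noise changes the law by at most $L(2\iota t_0)^{1/2}$ in total variation. Rules may be truncated to $[-L,L]$, so the loss is at most $4L^2$. The artificial noise can be averaged out by Jensen's inequality.

By (A.3), both $\underline\rho$ and $\bar\rho$ tend to $\rho(L,\iota)$ as $\delta\to0$.

*Step 3: the lower bound.* For each $(c,l)$, choose $(G,\nu)$ on $H_c\{(l-2)_+\gamma\}$, with $\nu$ of total mass zero, such that $Q_{c,l}=Q(G,\nu)$ is within $\gamma$ of the infimum. We may assume $\nu=-bG$ for a bounded function $b$. Indeed, if $\nu\neq0$, replace the pair by $((1-t)G+t|\nu|/\|\nu\|,\ (1-t)\nu)$; by convexity this increases $Q$ by at most $t\bar I$.

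For small $|t|$, consider the densities

$$
q_t(y)=\int p(y-ta-\eta)\{1+tb(\eta)\}\,G(d\eta).
$$

The joint law of $(y,\eta)$ is differentiable in quadratic mean at $t=0$, with score $s(y-\eta)+b(\eta)$. This property passes to marginals, whose score is the conditional expectation of the joint score (Le Cam and Yang (1988)). Hence $q_t$ has score $-(\dot p*G+p*\nu)/(p*G)$ and information $Q_{c,l}$. In this step put $\iota=\sum w_{c,l}Q_{c,l}$, which tends to $\mathcal I$ as $\gamma\to0$ by (A.1).

Given $g$ in (A.2), construct a random function $m$ as follows.

- Off the design points, let $m=h^2\theta$.
- At design points in the window $[-t_1h,t_1h]$, let $m(x)=h^2g(x/h)$.
- In each cluster with exactly one distinct value in the window, draw the remote means independently from $\{1+h^2g(T_i/h)b\}G$, using the pair for its type.
- At all other design points, let $m=0$.

For large $n$, every realization satisfies $|m(x)-h^2\theta|\le Cx^2/2$. Inside the window this follows from (A.2). Outside it, the value 0 is allowed because $Ct_1^2/2\ge L$. A nonzero remote mean requires $l_k\ge3$, and then

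$$
C\{(l_k-2)\gamma\}^2/2+Lh^2\le C\{(l_k-1)\gamma\}^2/2
$$

for large $n$. Thus $m\in\mathcal C_2$ and $m(0)=h^2\theta$. It follows that $h^{-4}R(n,\mathcal C_2)$ is at least the minimax risk for $\theta$ in the resulting mixture experiment, indexed by $\Theta$.

The clusters are independent in that experiment. Those outside the window have parameter-free laws. Those with two or more distinct values in it are jointly within squared Hellinger distance $O(nh^2\cdot h^4)=o(1)$ of a parameter-free law. The others have densities $q_t$ with $t=N^{-1/2}g(T_i/h)$.

Differentiability in quadratic mean implies local asymptotic normality (van der Vaart (1998, Theorem 7.2)). Apply this to each type and each piece of $g$. By Step 1, the experiments converge to independent normal observations of $\theta,\theta_1,\dots,\theta_K$, with precisions $2\iota t_0,2\iota\delta,\dots,2\iota\delta$. This is the submodel (A.2).

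By the asymptotic minimax theorem (Le Cam (1986, Chapter 7)), the lower limit of the minimax risks is at least the minimax risk of the limit experiment over any finite subset of $\Theta$. The supremum over finite subsets is $\underline\rho$, since $\Theta$ is compact and the risks of rules bounded by $L$ are equicontinuous. Hence $\liminf h^{-4}R\ge\underline\rho$. Let $\delta\to0$, then $L\to\infty$, then $\gamma\to0$. By (3.4), this gives the lower bound in (3.5).

*Step 4: expansions.* Now fix $\iota<\mathcal I$. By (A.1), we can choose $\gamma<\min_c\xi_c$ with

$$
\iota':=(1-\gamma)\sum_{c,l}w_{c,l}\big(I_c[H_c\{(l+2)\gamma\}]-\gamma\big)>\iota.
$$

Only finitely many functions $\psi$ are used in stage (b). Let $u(M)$ be the supremum of $E[\psi^2\mathbf 1\{|\psi|>M\}]$, evaluated at $\boldsymbol\epsilon+\eta$, over these functions and over $\eta$ in their boxes $H$. Uniform integrability gives $u(M)\to0$. Set

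$$
b_n=N^{-1/4}+u(N^{1/4})^{1/2},\qquad M_n=N^{1/2}b_n,\qquad\tau_n=(Nb_n)^{-1/2}. \tag{A.4}
$$

Then $M_n\to\infty$, $M_n=o(N^{1/2})$, $u(M_n)/M_n=o(N^{-1/2})$, $M_n\tau_n\to0$ and $N\tau_n^2\to\infty$.

Write $\psi^{(n)}$ for the truncation of $\psi$. Uniformly in $\eta\in H$ and $|t|\le2\tau_n$,

$$
\begin{aligned}
E\psi^{(n)}(\boldsymbol\epsilon+\eta+ta)&=t\alpha_\psi(\eta)+o(|t|+N^{-1/2}),\\
E\{\psi^{(n)}(\boldsymbol\epsilon+\eta+ta)\}^2&=v_\psi(\eta)+o(1).
\end{aligned} \tag{A.5}
$$

To prove this, put $D_t=\sqrt{p(\cdot-ta)}-\sqrt p$. By (C2), $D_t=ts\sqrt p/2+o(t)$ in $L^2$. Integrate $\psi^{(n)}(\cdot+\eta)$ against $p+2D_t\sqrt p+D_t^2$. The three terms are $O\{u(M_n)/M_n\}$, $t\alpha_\psi(\eta)+o(t)$ and $O(M_nt^2)$, which gives the first line. The second follows from $M_n\|D_t\|_2\to0$ and $u(M_n)\to0$.

*Step 5: the upper bound.* Put

$$
\theta=h^{-2}\{m(0)-\tilde\ell(0)\},\qquad\beta=h^{-1}\{m'(0)-\tilde\ell'(0)\}.
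$$

Each is a uniformly bounded bias plus a sum $\sum w_i\epsilon_{ij_0}$ with $\sum w_i^2=O(1)$. Their squares are uniformly integrable over large $n$ and $m\in\mathcal C_2$. To see this, split each error into a bounded centered part and a centered part of small variance; the sum of the bounded parts has a bounded fourth moment.

On $\{\max(|\theta|,|\beta|)>L\}$, the loss of (2.6) divided by $h^4$ is at most $4\max(\theta^2,\beta^2)$. This event therefore contributes at most some $\varepsilon_L$ to the scaled risk, where $\varepsilon_L\to0$ as $L\to\infty$ and $\varepsilon_L$ does not depend on $\delta$.

Now condition on the pilot clusters. Take any sequence of functions in $\mathcal C_2$ and of pilot values with $|\theta|,|\beta|\le L$. For $i\in\mathcal S_{\pm k}$,

$$
\mathbf e_i=\boldsymbol\epsilon_i+\eta_i+N^{-1/2}g_ia_i,\qquad|g_i-\theta-\beta T_i/h|\le C(k\delta)^2/2. \tag{A.6}
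$$

The coordinate of $\eta_i$ at a remote value $z$ is at most $Cz^2/2+L(h+h^2)$ in absolute value. So $\eta_i$ lies in the box $H$ of stage (b) for large $n$.

Let $\alpha_i$ and $v_i$ be the slope and variance of the untruncated function at $\eta_i$. Let $\bar\alpha_k$ and $\bar v_k$ be their sums over $\mathcal S_k$, divided by $N$. By (3.1) and $\gamma<\min\xi_c$, the $\alpha_i$ are bounded below by a positive constant. Moreover,

$$
\bar\alpha_k^2/\bar v_k\ge2\bar\alpha_k-\bar v_k\ge\delta\iota'+o(1). \tag{A.7}
$$

By (A.5) and Chebyshev's inequality, $\hat\alpha_k-\bar\alpha_k$ and $\hat v_k-\bar v_k$ tend to zero in probability. Their variances are $O\{1/(N\tau_n^2)\}$ and $O(M_n^2/N)$, respectively. The $\hat\psi_k$ are independent, with means $\bar\alpha_k\bar g_k+o(1)$ and variances $\bar v_k+o(1)$, where

$$
\bar g_k=\sum_{\mathcal S_k}\alpha_ig_i\Big/\sum_{\mathcal S_k}\alpha_i.
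$$

They are asymptotically normal by Lindeberg's theorem, since $M_n=o(N^{1/2})$. Each $\bar g_k$ is a convex combination of the $g_i$. Hence (A.6) shows that $\theta_k=(\bar g_k+\bar g_{-k})/2$ obeys the constraint in (2.5).

Pass to a subsequence along which $\theta$ and all $\bar g_k,\bar\alpha_k,\bar v_k$ converge. The $\hat Z_k$ then converge to independent $\mathrm N(\theta_k,\sigma_k^2)$ variables with parameters in $\Theta$, and $\hat\sigma_k^2\to\sigma_k^2$ in probability. By (A.7), $\sigma_k^2<(2\iota\delta)^{-1}$.

The quantity $E_\zeta\{\hat\theta(\hat Z+\zeta)-\theta\}^2$ is bounded. It is continuous in $(\hat Z,\hat\sigma^2,\theta)$ wherever all the added variances are positive. Its expectation therefore converges to the risk of $\hat\theta$ at a point of $\Theta$. Since the sequence was arbitrary, Jensen's inequality gives

$$
\limsup_n h^{-4}\sup_{m\in\mathcal C_2}E[\{\hat m(0)-m(0)\}^2\mid\mathcal F_n^X]\le\sup_\Theta E\{\hat\theta(Z)-\theta\}^2+\varepsilon_L. \tag{A.8}
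$$

Take $\hat\theta$ with maximum risk at most $\bar\rho+\delta$. Let $\delta\to0$, then $L\to\infty$, then $\iota\uparrow\mathcal I$. This proves (i) and the first assertion of (ii).

For the second assertion, let $b=\{15/(C^2\iota)\}^{1/5}$ and $L\ge Cb^2/2$. Weight $Z_k$ by the mass that the Epanechnikov kernel of bandwidth $b$ gives to $(k-1)\delta<|t|\le k\delta$, and truncate the average at $\pm L$. As $\delta\to0$, its maximum risk in (2.5) has upper limit at most

$$
(Cb^2/10)^2+3/(5\iota b)=\kappa_{\mathcal L}C^{2/5}\iota^{-4/5}.
$$

Now apply (A.8).

### A.4. Proof of Proposition 3

Since $\nabla p\in L^1$, the map $u\mapsto p(u,\cdot)$ has an absolutely continuous version with values in $L^1(\mathbb R^d)$. Its integral $p_1(u)$ is positive because $p$ is locally bounded below. Write $p(u,w)=p_1(u)r_u(w)$. Then $u\mapsto r_u$ is locally absolutely continuous in $L^1$, with derivative $\dot r_u=Sr_u$, where $S=\dot p/p-p_1'/p_1$. We have $E(S\mid U)=0$, $ES^2<\infty$ and $\mu'(U)=E(WS\mid U)$.

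If $\nu(H)=0$, expanding the square in (2.3) gives

$$
Q(G,\nu)-i_j=\int p_1(u)\int\frac{(\dot r_u*G+r_u*\nu)^2}{r_u*G}\,dw\,du. \tag{A.9}
$$

(i) Nonnegativity follows from (A.9). If $r_u(w)=r(w-\lambda u)$, let $G$ have a smooth density $g$ supported inside $H$, and let $\nu$ have density $\lambda^T\nabla g$. Then (A.9) vanishes.

(ii) Suppose that (A.9) tends to zero along $(G_n,\nu_n)$. We may assume that $G_n\to G$ weakly. Let $\phi_u$ be the characteristic function of $r_u$, and let hats denote Fourier transforms. The inner integral in (A.9) is at least $\|\dot r_u*G_n+r_u*\nu_n\|_1^2$. So for each $\omega$,

$$
\dot\phi_u(\omega)\hat G_n(\omega)+\phi_u(\omega)\hat\nu_n(\omega)\to0\quad\text{in }L^2(p_1).
$$

As $G$ has compact support, $\hat G$ is analytic and is nonzero on a dense set. For $\omega$ in that set, $u\mapsto\dot\phi_u(\omega)$ is a limit of multiples of $u\mapsto\phi_u(\omega)$, and so is such a multiple. Thus $\phi_u(\omega)=\phi_0(\omega)e^{bu}$ for some complex $b$. If $\phi_0(\omega)\ne0$, boundedness on the real line forces $b$ to be imaginary. By continuity in $\omega$, for all $u$ and $v$,

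$$
|\phi_u|=|\phi_0|,\qquad\phi_{u+v}\phi_0=\phi_u\phi_v\qquad\text{on }\mathbb R^d. \tag{A.10}
$$

The first identity says that all $r_u$ have the same symmetrization. Hence all have finite second moments and a common covariance matrix. By the second identity, the mean of $r_u$ minus that of $r_0$ is additive in $u$. Being measurable, it equals $\lambda u$ for some $\lambda$.

The functions $\tilde\phi_u(\omega)=e^{-iu\lambda^T\omega}\phi_u(\omega)$ thus belong to laws with a common mean and covariance. They have a common Lipschitz constant $K_1$. On the open set $\Omega=\{\phi_0\ne0\}$, (A.10) shows that $u\mapsto\tilde\phi_u(\omega)/\phi_0(\omega)$ is a continuous character. So

$$
\tilde\phi_u(\omega)=\phi_0(\omega)e^{iuk(\omega)}
$$

with $k(\omega)$ real. If $k(\omega)\ne k(\omega')$, choose $u$ so that $\tilde\phi_u(\omega)$ and $\tilde\phi_u(\omega')$ point in opposite directions. This gives

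$$
|\phi_0(\omega)|+|\phi_0(\omega')|\le K_1|\omega-\omega'|.
$$

Hence $k$ is locally constant on $\Omega$. Since $k(0)=0$, we have $\tilde\phi_u=\phi_0$ on the component of $\Omega$ containing 0.

If the characteristic function of $\boldsymbol\epsilon$ has no zeros, then $|\phi_0(\omega)|\ge|Ee^{i\omega^TW}|>0$. So $\Omega=\mathbb R^d$, and $W-\lambda U$ is independent of $U$. Under an exponential moment, the characteristic function of $(U,W-\lambda U)$ is real analytic. It factorizes near the origin, and therefore everywhere.

### A.5. Proof of Corollary 2

The boxes in (4.1) have nonempty interior for almost every $z$. By Proposition 3, $\mathcal I=\mathcal I_0$ exactly when, for every $j$, the vector

$$
\mathbf R_j=\boldsymbol\epsilon-\epsilon_j\Sigma_{\cdot j}/\Sigma_{jj}
$$

is independent of $\epsilon_j$. Here independence has forced $\lambda$ to be the regression coefficient. The structure in the corollary clearly has this property.

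Conversely, suppose the property holds. Let $\mathcal N$ be the set of $j$ with $\Sigma_{jk}\ne0$ for some $k\ne j$. For $j\notin\mathcal N$, the error $\epsilon_j$ is independent of the others.

For $j\in\mathcal N$ and such a $k$, write $\epsilon_k=\lambda\epsilon_j+V$, where $V$ is independent of $\epsilon_j$ and $\lambda\ne0$. With $\lambda'=\Sigma_{jk}/\Sigma_{kk}$, the variable

$$
\epsilon_j-\lambda'\epsilon_k=(1-\lambda\lambda')\epsilon_j-\lambda'V
$$

is independent of $\epsilon_k$. Also $\lambda\lambda'<1$, since $\Sigma$ is nonsingular. The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then each variable with a nonzero coefficient in both is normal (Kagan, Linnik and Rao (1973, Chapter 3)). So $\epsilon_j$ is normal.

Consequently $\exp(t^T\Sigma t/2)E\exp(it^T\boldsymbol\epsilon)$ equals the corresponding expression for $\mathbf R_j$, whose $j$th coordinate is zero. It therefore does not depend on $t_j$ for any $j\in\mathcal N$, and equals 1 for $t$ supported on $\mathcal N$. This proves joint normality. For exchangeable errors, $\mathcal N$ is empty or contains every index.

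### A.6. Proof of Proposition 4

Write $\lambda=E\mu'(U)$, and let $E_u$ denote expectation given $U=u$. The argument of Proposition 1(i), applied to (A.9), shows that every unbiased $\psi$ satisfies

$$
Q(G,\nu)-i_j\ge\int E\{2\psi(U,W+\eta)S-\psi^2(U,W+\eta)\}\,G(d\eta). \tag{A.11}
$$

(i) Here $\mu'(u)^2\le\bar\sigma^2E_uS^2$, so $\mu'(U)$ has finite variance. Take

$$
\psi(u,w)=\{\mu'(u)-\lambda\}\{w-\mu(u)\}/(b^2+\bar\sigma^2).
$$

It is unbiased, as in (2.2). For $|\eta|\le b$, the expectation $E(\psi S)$ equals the right side of (4.2), and $E\psi^2$ is no larger. Apply (A.11).

(ii) *Upper bound.* Take $g$ as in (4.3). Let $G$ have density $t^{-d}g^2(\cdot/t)$, and let $\nu$ be its derivative in the direction $\lambda$. Substituting $w=tx$ shows that $t^2$ times (A.9) is the integral, with respect to $p_1(u)\,du\,dx$, of

$$
\frac{\big[E_u\{tSg^2(x-W/t)+\lambda^T\nabla(g^2)(x-W/t)\}\big]^2}{E_ug^2(x-W/t)}. \tag{A.12}
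$$

Where $g(x)\ne0$, this tends to $4[\{\mu'(u)-\lambda\}^T\nabla g(x)]^2$, because $E_uS=0$ and $E_u(WS)=\mu'(u)$.

To pass to the limit, put $X=g(x-W/t)$ and $\bar X=E_uX$. Then

$$
E_u(SX^2)=E_u\{S(X-\bar X)(X+\bar X)\},\qquad E_u(X+\bar X)^2\le4E_uX^2.
$$

Let $W'$ be a conditionally independent copy of $W$ given $U$. By the Cauchy–Schwarz inequality, (A.12) is at most

$$
8E_u\big[t^2S^2\{g(x-W/t)-g(x-W'/t)\}^2+\{\lambda^T\nabla g(x-W/t)\}^2\big].
$$

The difference quotient here converges in $L^2(dx)$ and has norm at most $|W-W'|\,\|\nabla g\|_2$. The moment conditions give $E(S^2|W-W'|^2)<\infty$. So the majorant converges in $L^1(p_1\,du\,dx)$ to

$$
8E_u\big[S^2\{(W-W')^T\nabla g(x)\}^2+\{\lambda^T\nabla g(x)\}^2\big].
$$

This limit vanishes almost everywhere on $\{g=0\}$, since $\nabla g$ does. By generalized dominated convergence, the integral of (A.12) tends to $4\int\nabla g^T\Gamma\nabla g$. Hence $\limsup t^2\Delta_j(tH)\le\Lambda(H)$.

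*Lower bound.* Let $\ell=\liminf t^2\Delta_j(tH)$. Along a sequence attaining $\ell$, choose pairs $(G_t,\nu_t)$ within $o(t^{-2})$ of the infimum. We may assume that the image of $G_t$ under $\eta\mapsto\eta/t$ converges weakly to some $G$ on $H$.

Let $\chi:\mathbb R\to\mathbb R^d$ be bounded and compactly supported, with $E\chi(U)=0$. Let $P(x)=\sum_kc_ke^{i\omega_k^Tx}$ be an $\mathbb R^d$-valued trigonometric polynomial. Dividing by the characteristic function, as in deconvolution (Stefanski and Carroll (1990)), set

$$
\psi(u,w)=t^{-1}\chi(u)^T\sum_k\frac{c_ke^{i\omega_k^Tw/t}}{\phi_u(\omega_k/t)}.
$$

The $r_u$ are tight on the support of $\chi$, so the denominators tend to 1 uniformly there. For large $t$, $\psi$ is real and bounded. It is unbiased because $E_u\psi(u,W+\eta)=t^{-1}\chi(u)^TP(\eta/t)$.

Also $t\dot\phi_u(\omega/t)\to i\omega^T\mu'(u)$ in $L^1(p_1)$. Hence, uniformly in $x=\eta/t\in H$,

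$$
t^2E(\psi S)\to E\{\chi(U)^TDP(x)\mu'(U)\},\qquad t^2E\psi^2\to E\{\chi(U)^TP(x)\}^2,
$$

where $DP$ is the Jacobian. Insert these limits in (A.11), and let $\chi\to\mu'-\lambda$ in $L^2(p_1)$. We obtain

$$
\ell\ge\int\mathcal D(P)\,dG,\qquad\mathcal D(P)=2\operatorname{div}(\Gamma P)-P^T\Gamma P.
$$

By approximation in $C^1(H)$, this holds for every smooth $P$.

Let $k$ be a symmetric smooth density supported inside $\varepsilon H$, and put $f=G*k$. Concavity gives $\mathcal D(P*k)\ge\mathcal D(P)*k$, so $\ell\ge\int\mathcal D(P)f$. For $b>0$, take $P=-\nabla f/(f+b)$ and $g=\sqrt{f+b}-\sqrt b$. Then $g$ is smooth and supported inside $(1+\varepsilon)H$. Integration by parts yields

$$
\ell\ge\int\frac{\nabla f^T\Gamma\nabla f}{f+b}=4\int\nabla g^T\Gamma\nabla g\ge\frac{\Lambda(H)}{(1+\varepsilon)^2}\int g^2.
$$

Letting $b\to0$ and then $\varepsilon\to0$ proves (4.3). The statement for $J=2$ follows because the first Dirichlet eigenvalue of $[-1,1]$ is $\pi^2/4$.
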